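# The Worst-Case Complexity of Zhao's Large-Step Interior Point Algorithm of Odd Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Zhao's order-$\nu$ large-step interior point algorithm for monotone linear complementarity problems, in the version that has no safeguard and uses an exact line search on the strictly feasible initial segment of a Taylor arc. Let the neighborhood have radius $R=\beta n^\tau$ with $\tau\ge 1/2$. We show that $O(R^{(3\nu+1)/(2\nu)}\ln(R^2\mu_0/\epsilon))$ iterations suffice for every order. For every fixed odd $\nu\ge3$ we construct problems on which this many iterations, up to a polylogarithmic factor, are needed merely to halve the gap. The starting point has no complementarity product below $\mu_0$. For $\tau=1/2$ and these orders, the exact exponent of $n$ is therefore $(3\nu+1)/(4\nu)$. It tends to $3/4$, and not to the short-step exponent $1/2$.

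**Key Words:** Interior point algorithm, High-order power series, Large-step, Lower bound, Linear complementarity problem.

**Abbreviated Title:** Worst case of a high-order large-step algorithm.

**AMS(MOS) subject classifications:** 90C33, 90C51, 90C60.

## 1. Introduction

High-order approximation is a standard way to reduce the complexity bounds of interior point methods, cf. Monteiro et al. [10], Hung and Ye [5], and Liu and Potra [8]. In a wide neighborhood, order $\nu$ gives the exponent $(\nu+1)/(2\nu)$ of $n$ in [5], which tends to $1/2$. Ai and Zhang [1] reach $1/2$ with a modified first-order direction. The wide-neighborhood methods among these explicitly keep each complementarity product above a fixed fraction of the average.

The first algorithm of Zhao [14] imposes no such restriction. For $z=(x,s)>0$ and $u=(xs/\mu)^{1/2}$, let
$$\delta(z,\mu)=\|u-u^{-1}\|_2,\qquad \zeta(z,\mu)=\max\{1,\|u^{-1}\|_\infty\}.$$
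The distance $\delta$ is due to Jansen et al. [6]. The algorithm minimizes $\delta$ along a Taylor arc of degree $\nu$, and then lowers $\mu$ until $\delta=R=\beta n^\tau$. For $\tau\ge1/2$, Theorem 7.1 of [14] bounds the number of iterations by
$$O\big(\min\{\zeta_u^{\frac{\nu+2}{\nu}}R,\ \zeta_u^{\frac{\nu-1}{\nu}}R^{\frac{\nu+1}{\nu}}\}\ln(n\mu_0/\epsilon)\big),\tag{1.1}$$
where $\zeta_u$ bounds $\zeta$ along the run. The size of $\zeta_u$ is left open there. For $\tau=1/2$ and any order, (1.1) therefore allows every exponent of $n$ between $1/2$ and $1$.

In this paper we determine the exponent for every odd $\nu\ge3$. Up to logarithmic factors, the worst-case complexity is
$$R^{\frac{3\nu+1}{2\nu}}.\tag{1.2}$$
The upper bound is short and holds for all orders. The main result is the matching example. In it, $\zeta$ jumps from $1$ to about $\sqrt R$ in one iteration and stays there for about (1.2) iterations.

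The closest lower bounds known to us are the order $n^{1/3}$ of Todd and Ye [13] for long-step methods, and the bounds of nearly $\sqrt n$ from redundant Klee–Minty cubes by Deza et al. [3] and Mut and Terlaky [11]. The exponential bound of Allamigeon et al. [2] concerns a doubly exponential range of the gap. The geometry of the central trajectory alone cannot give (1.2), because short steps follow that trajectory through a halving of the gap in $O(\sqrt n)$ iterations.

In our example the algorithm's own truncation errors hold certain products near $\mu/R$. With products this small, a chain of folding maps oscillates about $R^{3/2}$ times. Each fold is built so that the line search needs about $R^{1/(2\nu)}$ iterations to pass it.

We use two known devices. The first is the passage to the variables $x\pm s$, which relates monotone maps to nonexpansive ones [9] and complementarity problems to triangular systems of absolute values [4]. The second is repeated folding, as in [7] and [12].

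The paper is organised as follows. Sections 2 and 3 give the notations and the algorithm. Section 4 proves the upper bound. The example is constructed in Section 5, a typical iteration is analysed in Section 6, and the lower bound is proved in Section 7. Section 8 states the final result.

## 2. Notations

Products and powers of vectors are taken componentwise, $e=(1,\dots,1)^T$, and $\langle xs\rangle=x^Ts$ is the gap. We use the following symbols:

- $\nu$: the order of the algorithm, and $p=\nu+1$;
- $w=xs$: the vector of *weights*;
- $b=x-s$ and $a=x+s=(b^2+4w)^{1/2}$: the *inputs* and *outputs* of the coordinates;
- $\psi(v)=v+v^{-1}-2$, so that $\delta^2=\sum_i\psi(w_i/\mu)$.

The letters $c,C$ denote positive constants, and $X\asymp Y$ means $cY\le X\le CY$. In Sections 5–7, $\nu\ge3$ is odd, $\nu$ and $\beta$ are fixed, and $R\to\infty$. All estimates there are uniform in $n$ and over the iterations.

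## 3. The algorithm

We seek $x,s\ge0$ with
$$s=Mx+q,\qquad\langle xs\rangle=0,\tag{LCP}$$
where $M\in\mathbb R^{n\times n}$ is positive semi-definite, not necessarily symmetric. At a strictly feasible point with weights $w$, let $z(\alpha)$ be the feasible trajectory with weights
$$w(\alpha)=w+\alpha(\mu e-w).$$
A hat denotes the Taylor polynomial of degree $\nu$ at $0$.

**Algorithm 3.1** (Zhao [14]): Given a strictly feasible $z^{[0]}$ and $\mu_0\in(0,\langle x^{[0]}s^{[0]}\rangle/n)$ with $\delta(z^{[0]},\mu_0)\le R$, repeat the following steps until the gap is at most $\epsilon$.

*Step 1:* Form $\hat z(\alpha)$ at $(z^{[k]},\mu_k)$. Let $\alpha_k$ minimize $\delta(\hat z(\alpha),\mu_k)$ on the maximal interval $[0,\bar\alpha)$ where $\hat z(\alpha)>0$. Set $z^{[k+1]}=\hat z(\alpha_k)$.

*Step 2:* Let $\mu_{k+1}$ be the smallest $\mu$ with $\delta(z^{[k+1]},\mu)\le R$. #

**Remark:** In [14] the search is written over $\alpha\ge0$, and strict feasibility is inferred from the blow-up of $\delta$ at the boundary. We have made the corresponding interval explicit. Ties between minimizers may be broken arbitrarily. #

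Consider one coordinate pair $(x,s)$ as a function of a variable $\Delta$ proportional to $\alpha$, with Taylor coefficients $x_i,s_j$. Its *defect* $D$ is defined by $\hat x\hat s=w(\Delta)(1-D(\Delta))$. Since $w$ is affine,
$$w(\Delta)D(\Delta)=-\sum_{1\le i,j\le\nu,\ i+j\ge p}x_is_j\Delta^{i+j}.\tag{3.1}$$
The interval in Step 1 ends before any defect exceeds $1$. For odd $\nu$,
$$x=1\pm\Delta/r,\quad s=1/x\qquad\text{gives}\qquad D=(\Delta/r)^p.\tag{3.2}$$

Cauchy's estimates applied to (3.1) give the following *comparison rule*. Let two pairs $(x,s)$ and $(\tilde x,\tilde s)$ be normalized to equal $(1,1)$ at $0$, and be analytic and bounded on $|\Delta|\le cr$. Suppose that on this disc
$$\tilde x-1=O(\vartheta_1),\qquad x-\tilde x=O(\vartheta_1\vartheta_2),\qquad s-\tilde s=O(\vartheta_2).$$
Then the two values of (3.1) differ by $O(\vartheta_1\vartheta_2(\Delta/r)^p)$ for $0\le\Delta\le Cr$.

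## 4. An upper bound of the complexity

In this section $\nu\ge1$ is arbitrary. Put $\Lambda=\max\{\zeta/\sqrt R,\sqrt R/\zeta\}\ge1$.

**Lemma 4.1:** *If $\delta(z,\mu)=R\ge2$, then Step 1 decreases $\delta^2$ by at least $\Lambda R^{(\nu-1)/(2\nu)}/6400$.*

**Proof:** Lemma 4.3 of [14] states that the Taylor coefficients of $z(\alpha)$ satisfy
$$\|(s/x)^{1/2}x_k\|_2,\ \|(x/s)^{1/2}s_k\|_2\le\tfrac1k\tbinom{2k-2}{k-1}\mu^{1/2}\zeta^{k-1}\delta^k.$$
By the Cauchy–Schwarz inequality and the Catalan recursion, the coefficient of $\alpha^k$ in $(\hat x\hat s-w(\alpha))/\mu$ has $1$-norm at most $(4\zeta R)^k/\zeta^2$. It vanishes for $k<p$.

Let $\theta=4\zeta R\alpha\le1/2$. The remainder then has $1$-norm at most $2\theta^p/\zeta^2\le1/(2\zeta^2)$, while $w(\alpha)/\mu\ge\zeta^{-2}e$. So these steps are strictly feasible. Since $|\psi'|\le4\zeta^4$ on $[1/(2\zeta^2),\infty)$, the remainder changes $\delta^2$ by at most $8\zeta^2\theta^p$.

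By convexity, replacing $w$ with $w(\alpha)$ decreases each term $\psi(w_i/\mu)$ by at least the fraction $\alpha$. Also $\zeta\le R+1$ gives $\alpha\zeta^2\le1/4$. Hence, if $\zeta\ge2$, the term of the smallest weight alone decreases by at least
$$\tfrac34\alpha\big(\tfrac{16}{25}\zeta^4-1\big)\ge\alpha\zeta^4/4.$$
In all cases the decrease is at least $\alpha S$, where $S=\max\{R^2,\zeta^4/4\}\ge R^{1/2}\zeta^3/3$.

Take $\theta=R^{-1/(2\nu)}/200$. Then $8\zeta^2\theta^\nu\le S/(8\zeta R)$, and the net decrease is at least $S\theta/(8\zeta R)$. Finally, $S/(\zeta R)\ge\Lambda\sqrt R/4$. #

**Theorem 4.2:** *Let $R\ge2$. If the algorithm has not stopped at $z^{[k]}$, $k\ge1$, then*
$$k-1\le\sum_{i=1}^{k-1}\Lambda_i\le6400\,(R^2+2n)\,R^{-\frac{\nu-1}{2\nu}}\ln\frac{(R^2+2n)\mu_0}{\epsilon}.$$

**Proof:** For $0<\theta\le1$ we have $\delta(z,\theta\mu)^2+2n\le(\delta(z,\mu)^2+2n)/\theta$. So a decrease $\kappa$ of $\delta^2$ in Step 1 gives $\mu_{i+1}\le(1-\kappa/(R^2+2n))\mu_i$. Lemma 4.1 applies for every $i\ge1$, and $\epsilon<\langle x^{[k]}s^{[k]}\rangle\le(R^2+2n)\mu_k$. #

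## 5. The example

We define the problem by equations $b=Ga+b^0$, where $G$ is strictly lower triangular and $\|G\|_2\le1$. These have the form $s=Mx+q$ with $M=(I+G)^{-1}(I-G)$. The matrix $M$ is positive semi-definite, because
$$4y^TMy=\|y+My\|_2^2-\|G(y+My)\|_2^2\ge0.$$
Any weights $w>0$ determine a unique strictly feasible point, computed recursively from $a_i=(b_i^2+4w_i)^{1/2}$. Each coordinate thus computes a smoothed absolute value.

For $\nu\ge3$, a single smoothed absolute value has a defect of varying sign near its corner, and the line search can exploit this. We first design a group of coordinates whose weighted total defect is always positive.

**Lemma 5.1:** *For every $K\ge1$ there are positive integers $A,J,P$, numbers $B,\varrho>0$, and coefficients $c_{ij}$ ($1\le i\le P$, $|j|\le AJ$) with*
$$\sum_jc_{ij}=\sum_jjc_{ij}=0,\qquad\sum_{i,j}c_{ij}^2\le B^2/4,\tag{5.1}$$
*such that the following holds. For $f,f'\in[1/K,K]$, consider these pairs as functions of $\xi\in\mathbb R$:*

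- *the core, with $x-s=\xi$ and $xs=f'$;*
- *the teeth, with $x-s=B(\xi-j/J)$ and $xs=f'$;*
- *the probes $(Y_i,1/Y_i)$, where $Y_i=1+\sum_jc_{ij}\big((\xi-j/J)^2+4f'/B^2\big)^{1/2}$.*

*Then $Y_i\ge c$. For each $\xi$ and either motion $\xi\pm\Delta$, there is $\bar\Delta\le2(1+|\xi|)$ at which the core or a tooth has defect at least $2$, and*
$$\frac{\varrho}{f'}D_{\rm core}+\frac1f\sum_{i=1}^PD_{{\rm probe},i}\ge c\Big(\frac{\Delta}{1+|\xi|}\Big)^p\qquad(0\le\Delta\le\bar\Delta).\tag{5.2}$$

**Proof:** Let $E$ denote the coefficient of $\Delta^p$ in a defect. The function $E_{\rm core}$ is bounded. By comparison with (3.2), there is $A_1\ge1$ such that
$$D_{\rm core}\ge\tfrac12(\Delta/|\xi|)^p\qquad\text{for }|\xi|\ge A_1,\ 0\le\Delta\le2|\xi|.\tag{5.3}$$

We first choose ideal probes. A smooth pair $(X,1/X)$ has $p!\,E_X=X^{(p)}/X+X(1/X)^{(p)}$. Take $X=\exp(L\phi)$, with $\phi\ne0$ smooth and supported in $[-1,1]$. As $p$ is even, $p!\,E_X=2L^p(\phi')^p+O(L^{p-1})$. Fix $L$ so large that $\int E_X>0$. Then, for a large fixed $A_2$,
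$$\int E_X(\xi-y)\exp(-|y|/A_2)\,dy\ge c\exp(-|\xi|/A_2).$$

Let $F(\xi)$ be this integral restricted to $|y|\le A-2$. It is unchanged for $|\xi|\le A-3$ and is $O(\exp(-A/A_2))$ elsewhere. Choose $\varrho_0>0$ small, independently of $A$, so that $\varrho_0E_{\rm core}/f'+F/f>0$ for $|\xi|\le A_1$. By (5.3), the same inequality holds on all of $[-A,A]$ if $A$ is large. Fix such an $A$.

Approximate the measure defining $F$ by $P$ atoms $y_i\in[-A+2,A-2]$ of equal mass, and put $X_i=X(\cdot-y_i)$. For large $P$, dividing by the mass of an atom gives $\varrho>0$ with
$$\varrho E_{\rm core}/f'+\sum_iE_{X_i}/f\ge c\qquad\text{on }[-A,A].$$
By (3.1) and compactness, there is $\Delta_0\in(0,1)$ such that (5.2) holds for $|\xi|\le A$ and $\Delta\le\Delta_0$, whenever the probes are close enough to the $X_i$ in $C^\nu[-A,A]$.

Now set
$$c_{ij}=\tfrac J2\big(X_i(\tfrac{j+1}J)-2X_i(\tfrac jJ)+X_i(\tfrac{j-1}J)\big),\qquad J\ge2.$$
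Both moments in (5.1) vanish, $\sum_j|c_{ij}|$ is bounded independently of $J$, and $c_{ij}=0$ unless $|j/J|\le A-1/2$. As $J\to\infty$, $Y_i$ tends in $C^\nu[-A,A]$ to
$$1+\tfrac12\int X_i''(y)\big((\xi-y)^2+4f'/B^2\big)^{1/2}dy.$$
This tends to $X_i$ in $C^\nu[-A,A]$ as $B\to\infty$, since the derivatives can be moved onto $X_i''$. Both limits are uniform in $f'$. Take $B$ large, and then $J$ large.

If $|\xi|\le A$, some tooth position $j/J$ lies at a distance between $A_1/B$ and $2A_1/B$ from $\xi$. Let $\bar\Delta$ be twice that distance, so that $\bar\Delta\le\Delta_0$. By (5.3), rescaled, this tooth has defect at least $2$ at $\bar\Delta$.

If $|\xi|>A$, take $\bar\Delta=2|\xi|$. By (5.1), $Y_i=1+O(B^{-2})$ on the complex disc of radius $|\xi|/(4A)$ about $\xi$. So the probes have defects $O(B^{-2})(\Delta/|\xi|)^p$, with constants independent of $B$ and $J$. Now (5.3) gives both assertions. #

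The constant $K$ will be fixed in Section 7 in terms of $\nu$ and $\beta$ only.

**Parameters.** Let $H$ be the least even integer with $H\ge\ln R$, and put
$$Q=H^p,\quad m=Q^{20},\quad N=m^{20},\quad\gamma=N^{-20},\quad\lambda=\gamma^{20},\quad\sigma_*=\lambda^{20},\quad T=\sigma_*^{20},$$
$$g=Q\gamma,\qquad V=R/\sqrt{Q+1},\qquad\omega=\sqrt N/R.$$
The numbers in the first line are fixed powers of $H$. Note that $V\omega\to\infty$ and $R^2\omega=N/\omega$.

**Stages.** A *stage* with scalar input $y$ is a set of coordinates with inputs $b_i=k_i(y-y^i)$, where $k_i>0$, $\sum k_i^2=1$ and $\sum k_i^2y^i=0$. Its output is $\sum k_ia_i$, a smoothed $|y|$. We use the following kinds.

- A *slow stage* has $m$ coordinates, each with input $y/\sqrt m$.
- A *brake* has $\lfloor\varrho H\rfloor$ core coordinates with input $\sqrt{H\omega}\,y/\sigma$, and teeth with inputs $\sqrt{H\omega}\,B(y/\sigma-j/J)$, $|j|\le AJ$. The normalization $\sum k_i^2=1$ determines $\sigma\asymp H\sqrt\omega$.
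- A *ballast* of size $n'$ has $n'$ coordinates, each with input $y/(2\sqrt{n'})$. We count it as a stage, although its inputs are halved and its output is not used.

A *folding sequence* of length $I$, step $c_0$ and input $y_1$ consists of $I$ stages linked by
$$y_{j+1}=(\text{output of stage }j)-2^{I-j}c_0.$$
Its result is $y_{I+1}$. In its *skeleton*, every output is replaced by $|y_j|$. Induction gives the following facts about the skeleton as a function of $y_1$:

- $|y_j|$ is the distance from $y_1$ to the zero set of $y_j$.
- The zero sets of $y_1,\dots,y_I$ partition the even multiples of $c_0$ in $(-2^Ic_0,2^Ic_0)$.
- The zeros of $y_{I+1}$ are the odd multiples of $c_0$ in that interval.

Let $I$ be the least integer with $2^I\gamma\ge2VT$. Choose $I'$ so that $\ell=2^{-I'}\lambda\in[H^4\sigma,2H^4\sigma)$. Both $I$ and $I'$ are $O(H)$, and $\ell=R^{-1/2}H^{O(1)}$.

**The source.** The source has $n_0$ coordinates with input $0$. Let $\bar v>1$ solve $n_0\psi(\bar v)=R^2$. Since $n_0\le n\le(R/\beta)^2$, we have $\bar v\ge1+c$. Define the *position*
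$$t=(Q+1)^{-1/2}\Big(2\sqrt{n_0\bar v}-n_0^{-1/2}\sum_{\rm source}a_i\Big).$$
It drives $Q+1$ chains of stages.

**The clock.** This chain is a folding sequence of $I$ slow stages, with step $\gamma/2$ and input $t+\gamma-2^{I-1}\gamma$. Let $h$ be its result plus $3\gamma/2$. The chain ends in a ballast of size $N$ with input $h$.

Call $0,\gamma,2\gamma,\dots$ the *sites*. In the skeleton, $h=\gamma-t$ for $t\le0$. On $[0,VT]$, $h$ is linear between sites and equals $\gamma$ at even sites and $2\gamma$ at odd sites.

**The chains $l=0,\dots,Q-1$.** Chain $l$ has three consecutive parts:

1. A folding sequence of $I$ slow stages, with step $g/2$ and input $t-l\gamma+g/2-2^{I-1}g$.
2. A folding sequence of $I'$ brakes, with step $\ell$, whose input is the result of part 1.
3. A ballast of size $N/H^\nu$, whose input is $\lambda$ plus the result of part 2.

We say that chain $l$ *owns* the sites $l\gamma+jg$, $j\ge0$. In the range considered, these are the zeros of the skeleton result of part 1. Since $Q$ is even, the skeleton of $h$ has the same value $h_l\in\{\gamma,2\gamma\}$ at all of them.

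To each brake of chain $l$ we attach $P$ *probe* coordinates, with inputs
$$\sqrt{H\omega}\,h/h_l+B^{-1}\sum_jc_{ij}a_j\qquad(1\le i\le P),$$
where the $a_j$ are the outputs of its teeth.

The coordinates outside the source form the *network*. There are $n_1=O(HN)$ of them, and only $O(QHm)$ lie outside the ballasts. We assume $n>n_1$ and take $n_0=n-n_1$.

**Lemma 5.2:** *This construction defines a monotone (LCP).*

**Proof:** The dependencies are acyclic, so it remains to show $\|Ga\|_2\le\|a\|_2$.

The source is read along one unit vector, and the square of that reading is shared equally by the $Q+1$ chains. Each stage is read along its unit vector $(k_i)$, and the next stage distributes the reading along a vector of norm at most $1$.

Bound the square of each probe input by twice the sum of the squares of its two terms. By (5.1), the terms coming from teeth read only the orthogonal complement of $(k_i)$, with norm at most $1/2$. The signal $h$ is used with total squared coefficient $1/4+o(1)$. Adding these contributions proves the inequality. #

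**The starting point.** Give the source coordinates the common weight $w_s$ for which $t=-V/8$, that is,
$$\sqrt{w_s}=\sqrt{\bar v}+(\sqrt{\bar v}-1/\sqrt{\bar v})/16.$$
Put $\mu_0=w_s/((1-1/H)\bar v)\in[1,2]$. Give weight $H\mu_0$ to the brakes and to the ballasts of chains $0,\dots,Q-1$. Give weight $\mu_0$ to the slow stages, the probes and the clock ballast.

Then $xs\ge\mu_0e$, with strict inequality in the source. Since $\psi(v)/v$ increases for $v>1$,
$$\delta^2\le(1-1/H)R^2+O(Hn_1)\le R^2.$$
By symmetry, the weights within the source, within each slow stage and within each ballast stay equal throughout the run.

## 6. A typical iteration

Write the weight of the clock ballast as $f\omega$, and that of the ballast of chain $l$ as $f_lH\omega$. The *reference weight* of every probe is $f\omega$. That of a brake coordinate in chain $l$ is $f_lH\omega$.

An iterate is *regular* if $-Hg\le t\le VT$ and the following conditions hold:

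- (a) $f,f_l\in[1/K,K]$.
- (b) The weight of each probe and brake coordinate, divided by its reference weight, lies in $[1-\eta,1+\eta]$.
- (c) The slow weights lie in $[\omega/Q^2,\sigma_*^2/m]$.

Here $\eta>0$ is a small constant, chosen in the proof of Lemma 6.2.

Suppose that $|t|\le VT$ and the network weights lie in $[\omega/Q^2,1]$. Then $w_s=(1+o(1))\bar v$, and the network contributes $o(R^2)$ to $\delta^2$ for $\mu\asymp1$. So Step 2 produces $\mu=1+o(1)$.

We measure steps by $\Delta=t'(0)\alpha$. Since $t$ is affine in $\sqrt{w_s}$,
$$\Delta=(1+o(1))V\alpha,\qquad t(\alpha)=t+\Delta+O(\Delta^2/V).$$
With $v=w_s/\mu$, the source has defect $O(\alpha^p(1-1/v)^p)$, and $(v-1)\psi'(v)=(1+1/v)\psi(v)$. Hence, for $\alpha=o(1)$, the source changes $\delta^2$ by
$$-(S_0+o(1))R^2\alpha,\qquad S_0=1+1/\bar v\in[1,2].\tag{6.1}$$

For the rest of this section fix a regular iterate. The *width* $\sigma_j$ of stage $j$ is $\sigma$ for a brake. For any other stage it is the square root of the sum of its weights. All widths are at most $\sigma_*$. If $y_j$ is the present input of stage $j$, put
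$$\rho_j=|y_j|+\sigma_j,\qquad\rho=\min\{\rho_j:\ j\text{ is a brake}\}.$$
Let $d_l$ be the distance from $t$ to the sites owned by chain $l$, and let $d=\min_ld_l$. A chain attaining this minimum is called *active*.

The output of a stage is $|y_j|+O(\sigma_j)$. So the stage inputs differ from their skeleton values by $O(H\sigma_*)$. Within a sequence of brakes, they differ by only $O(H\sigma)=o(\ell)$ from the skeleton evaluated at the actual input of that sequence. Slow widths exceed $\ell$. The skeleton facts therefore give:

- If $d\le\lambda/2$, then $\rho\le2\ell$. If $d\ge\lambda/2$, then $\rho\le2d$. Every stage has $\rho_j\ge c\rho$, and every ballast has $\rho_j\ge\lambda/2$.
- If $d\ge H\lambda$, then the brakes and the ballast of chain $l$ have $\rho_j=(1+o(1))d_l$.
- At most one brake has $\rho_j<\ell/2$. Brakes of inactive chains have $\rho_j\ge c\gamma$.
- Each chain has at most one slow stage with $\rho_j<\gamma/4$, and the active chain has none.

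Put $\chi_j=\gamma+\sum_{i\le j}\sigma_i/\rho_i$, where the sum runs over the stages of the same chain up to $j$. These facts show that
$$\chi_j=O(1),\qquad\rho\chi_j=O(\gamma\rho+H\sigma_*).\tag{6.2}$$

**Lemma 6.1:** *Let $r=O(Hg)$, and let $r=O(\rho_i)$ for all stages $i\le j$ of a chain. For $0\le\Delta\le Cr$, every coordinate of stage $j$ has*
$$D=(\Delta/\rho_j)^p+O\big((r/\rho_j)\chi_j(\Delta/r)^p\big).\tag{6.3}$$
*For $0\le\Delta\le C\rho$, a probe attached to a brake $j$ with $\rho_j\ge\ell/2$ has*
$$D=(1+O(1/H))(\Delta/h)^p+O\big((\gamma+\sigma/\rho_j)(\Delta/\rho)^p\big).\tag{6.4}$$

**Proof:** Work on the complex disc $|\Delta|\le cr$. There a network weight changes by $O(r/V)$. Its relative change is $O(rQ^2/(V\omega))=O(\gamma)$. In stage $j$, the relative change is also $O(rR^{-1/3}/\sigma_j)$.

Let $\varsigma=\pm1$ be the sign of $y_j$. A coordinate of stage $j$ satisfies
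$$a_i/k_i=\big((y-y^i)^2+4w_i/k_i^2\big)^{1/2},\qquad y^i=O(\sigma_j),\quad w_i/k_i^2\asymp\sigma_j^2.$$
So $a_i/k_i-\varsigma y$ is analytic and $O(\sigma_j)$ while $y$ moves by at most $c\rho_j$ and $w_i$ moves by at most $cw_i$. By Cauchy's estimate, an input change $y'$ changes $a_i/k_i$ by
$$\varsigma y'+O(\sigma_j|y'|/\rho_j+rR^{-1/3}).$$
The output of the stage is an average of the numbers $a_i/k_i$, so it changes in the same way. There are $O(H)$ stages in the chain and $\chi_j=O(1)$. Induction along the chain thus gives
$$y_j(\Delta)=y_j\pm\Delta+O(r\chi_{j-1}).\tag{6.5}$$

Let $X=(a_i+\varsigma b_i)/2$, which is one of $x_i,s_i$. We have $X(0)\asymp k_i\rho_j$ and $X(0)=k_i(\rho_j+O(\sigma_j))$. Hence
$$X/X(0)=1\pm\Delta/\rho_j+O(r\chi_j/\rho_j).$$
Its normalized partner is $(1\pm\Delta/\rho_j)^{-1}+O(\chi_j)$. Comparison with (3.2) proves (6.3).

For a probe take $r=\rho$. By (6.2) and (6.5), $h(\Delta)=(h\pm\Delta)(1+O(\gamma))$. By (5.1), the sum over the teeth is $O(\sqrt{H\omega}\,\sigma/\rho_j)$ on the disc. So the probe agrees, up to relative error $O(\gamma+\sigma/\rho_j)$, with the pair that has input $\sqrt{H\omega}(h\pm\Delta)/h_l$ and constant weight. That weight is $O(\omega)$. On $|\Delta|\le h/2$, the $x$ of this pair therefore equals its input times $1+O(1/H)$. Two comparisons give (6.4). #

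**Lemma 6.2:** *At a regular iterate, the step chosen by the algorithm satisfies $\Delta=o(\rho)$, and all network defects are $O((\Delta/\rho)^p)$. If $d<H\lambda$, then*
$$(\Delta/\rho)^p\le CN\alpha/\omega.\tag{6.6}$$
*If $d\ge H\lambda$, then*
$$\Delta^p=(1+o(1))\frac{(S_0+f^{-2})\alpha}{p\,\omega}\Big(\frac1{fh^p}+\sum_l\frac1{f_l(Hd_l)^p}\Big)^{-1},\tag{6.7}$$
*and in particular $(\Delta/\rho)^p\le CQ\alpha/\omega$.*

**Proof:** We first estimate the network sum $\Sigma=\sum_iD_i/w_i(\alpha)$ on the whole interval of Step 1. Since $\sum_i1/w_i\le n_1Q^2/\omega$, errors of size $O(\gamma(\Delta/\rho)^p)$ in the defects contribute only $o(\omega^{-1})(\Delta/\rho)^p$.

*Case $d<H\lambda$.* Consider a brake attaining $\rho$. It lies in the active chain $l$. On $|\Delta|\le c\rho$, its input is $y_j\pm\Delta+o(\rho)$ by (6.5), and $h/h_l=1+o(1)$.

Compare this brake and its probes with the pairs of Lemma 5.1, taking $\xi=y_j/\sigma$, $f'=f_l$ and step $\Delta/\sigma$. The normalized pairs differ by $O(\eta)+o(1)$ on the disc. This estimate is uniform in $\xi$, because (5.1) cancels the linear parts of the teeth whatever their weights are. So the defects differ by $(O(\eta)+o(1))(\Delta/\rho)^p$.

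Fix $\eta$ small. Then some defect exceeds $1$ at $\Delta=\sigma\bar\Delta\le2\rho$, so the interval ends earlier. The inverse weights of the teeth sum to $O(1/(H\omega))$. Hence (5.2) shows that this brake and its probes contribute at least $c\,\omega^{-1}(\Delta/\rho)^p$ to $\Sigma$.

The negative contributions of all other coordinates total $o(\omega^{-1})(\Delta/\rho)^p$, as follows.

- For the other $O(H)$ brakes of the active chain, $\rho\chi_j=O(\gamma\rho+H\sigma)$ and $\rho_j\ge\ell/2$. So (6.3) and (6.4) give $D\ge-CH^{-3}(\Delta/\rho)^p$. Each such brake, with its probes, has total inverse weight $O(1/\omega)$.
- For any stage with $\rho_j\ge\lambda/4$, and for the probes of inactive chains, (6.2)–(6.4) give $D\ge-C\gamma(\Delta/\rho)^p$.
- There remain at most $Q+1$ slow stages with $\rho_j<\lambda/4$. They occur only when $d<\lambda/2$, so $\rho\le2\ell$. Using $r=\rho_j$ in (6.3) gives $|D|\le C(\ell/\sigma_j)^p(\Delta/\rho)^p$. Since $p\ge4$, their contribution divided by $\omega^{-1}(\Delta/\rho)^p$ is at most $CQ\cdot mQ^2(H^{10}Q^2/m)^2=o(1)$ in absolute value.

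Thus $\Sigma\ge c\,\omega^{-1}(\Delta/\rho)^p$.

*Case $d\ge H\lambda$.* Now every $\chi_j$ is $O(\gamma)$. By (6.3), the interval ends before $\Delta=2\rho$. The coordinates outside the ballasts have total inverse weight $O(Q^3Hm/\omega)=o(N/(Q\omega))$. Hence the ballasts dominate, and
$$\Sigma=(1+o(1))\Gamma\Delta^p,\qquad\Gamma=\frac N\omega\Big(\frac1{fh^p}+\sum_l\frac1{f_l(Hd_l)^p}\Big).$$

*The line search.* In both cases all network defects are $O((\Delta/\rho)^p)$, and
$$\sum_{\rm network}w_i^{-2}=(f^{-2}+O(1/H))R^2.$$
Together with (6.1), this shows that a step $\alpha$ changes $\delta^2$ by
$$-(S_0+f^{-2}+o(1))R^2\alpha+\mu\sum_i\frac{D_i}{w_i(\alpha)(1-D_i)}+O\big(n_1(\Delta/\rho)^p\big).\tag{6.8}$$
At a minimizer this is nonpositive, and $D/(1-D)\ge D$. So (6.6) holds in both cases. It implies
$$(\Delta/\rho)^\nu\le CN\rho=o(1).\tag{6.9}$$

All steps of this size are feasible. In the second case, (6.8) for such steps equals
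$$-(1+o(1))(S_0+f^{-2})R^2\alpha+(1+o(1))\Gamma\Delta^p.$$
Compare its value at the chosen step with its value at the minimizer of the same expression without the $o(1)$ terms. This gives $p\Gamma\Delta^p=(1+o(1))(S_0+f^{-2})R^2\alpha$, which is (6.7). #

## 7. A lower bound of the complexity

We show that the run reaches a regular iterate and then stays regular.

**Lemma 7.1:** *There is $K_0$, depending only on $\nu$ and $\beta$, with the following property for every fixed $K$ and all large $R$. At the first iterate with $t\ge-Hg$ we have $t<0$ and $f,f_l\in[1/K_0,K_0]$. The ratios in (b) are $1+o(1)$, and the slow weights lie in $[c\omega,CQT]$. The same bounds on the weights hold at all earlier iterates except the starting point.*

**Proof:** In this proof, the data of Lemma 5.1 affect only terms that vanish as $R\to\infty$.

For $t\le-\gamma$ we have $d=-t$. If each $a_i$ is replaced by $|b_i|$, every network coordinate has $|b_i|=k_id_i$, where $k_i>0$ is constant and $d_i-d$ is a constant offset. The offset lies in $[0,CQVT]$ for slow coordinates and is $O(g)$ for all others.

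*The first iteration.* On a complex disc $|\alpha|\le c$, the larger member of pair $i$ equals
$$k_i\big(d_i-(t(\alpha)-t)+O(\gamma^2)\big).$$
Indeed, the smoothing errors of the stages are $H^{O(1)}/V$, and that of a probe is $O(1/(k_i^2V))=o(\gamma^2)$.

The series $t(\alpha)-t$ has positive coefficients, and the first is at least $(1-o(1))V$. So $d^+=-\hat t(\alpha)$ decreases, and it reaches $-1$ before $\alpha=1/7$.

On this range let $F_i=1/(d_i-(t(\alpha)-t))$. Its coefficients are nonnegative, and the geometric series gives $\hat F_i\asymp1/V$. The Taylor polynomial of $w_i(\alpha)F_i$ lies between $(1-\alpha)w_i\hat F_i$ and $w_i\hat F_i$. So the smaller members stay positive, and the new weights satisfy
$$w_i^+\asymp w_i\big(d_i^++O(\gamma^2)\big)/V.$$

The interval of Step 1 therefore ends between $d^+=1$ and $d^+=-1$. For $d^+\ge1$, the network contributes an amount $\asymp NV/d^+$ to $\delta^2$, up to an error $O(Hn_1)$. For $d^+<1$ it contributes at least $cNV$. The contribution of the source increases with $d^+$ at a rate $\asymp R^2/V$. Comparing with the step for which $d^+=V\omega$, we see that every minimizer has $d^+\asymp V\omega$.

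After this iteration, the probes and the clock ballast have weights $\asymp\omega$, equal up to a factor $1+o(1)$. The brakes and the other ballasts have weights $\asymp H\omega$, also equal up to a factor $1+o(1)$. The slow weights lie in $[c\omega,CQT]$.

*Later iterations with $d>Hg$.* We argue by induction. The bounds assumed on earlier weights enter only the $o(1)$ terms below, so the constants do not deteriorate.

Put $\theta=\Delta/d$ and $\theta_i=\Delta/d_i$. On $|\Delta|\le d/2$, the normalized larger member of pair $i$ is $1-\Delta/d_i+o(1)$. Also $w_i(\alpha)=O(w_i)$ there, since $d/V=O(\omega)$. Comparison with the pair whose larger member is exactly linear gives, for $\theta\le2$,
$$w_i^+=w_i(1-\theta_i^p)+\alpha(\mu-w_i)(1-\theta_i^\nu)+o(w_i\theta^p).\tag{7.1}$$
Applied to the clock ballast, this forces $\theta\le1+o(1)$. The steps of this phase thus satisfy $\sum\alpha=O(\omega)$.

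Step 1 does not increase $\delta^2$. By (6.1), the network sum $\sum_i1/w_i$ therefore grows by at most $CR^2\alpha$ in one iteration, since $\sum_iw_i$ changes by only $O(n_1(\alpha+\theta^p))=o(R^2\alpha)$. So $\sum_i1/w_i=O(N/\omega)$ throughout, and the clock ballast has weight $w\ge c\omega$.

For this weight, (7.1) gives $w^+\le w-c\omega\theta^p+2\alpha$. Hence $w=O(\omega)$ and $\sum\theta^p=O(1)$. Formula (7.1) also gives
$$c\omega\le w^+\le C\omega\max\{1-\theta,0\}+o(\omega),$$
so $\theta\le1-c$. In particular, $t$ stays negative.

For every coordinate, $\theta_i\le(1+o(1))\theta$. So the products of the factors $1-\theta_i^p+o(\theta^p)$ over consecutive iterations lie in $[c,1+o(1)]$. Outside the slow stages $\theta_i=(1+O(1/H))\theta$, so these products agree up to a factor $1+o(1)$, as do the added terms in (7.1). The added terms total $O(\omega)$. Unrolling (7.1) proves the assertions. #

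**Lemma 7.2:** *If $K$ is large enough in terms of $\nu$ and $\beta$, then the iterates are regular from the first one with $t\ge-Hg$ until $t$ exceeds $VT$.*

**Proof:** We argue by induction, assuming that all earlier iterates in this range are regular. The weights obey
$$w_i^+=(w_i+\alpha(\mu-w_i))(1-D_i).\tag{7.2}$$

A *period* consists of the iterations with $t\in[jg,(j+1)g)$, for an integer $j\ge0$. In a period, $\sum\alpha=(1+o(1))\Theta$, where $\Theta=g/V$. Iterations with $d<H\lambda$ account for a fraction $O(H\lambda/\gamma)$ of this sum. By Lemma 6.2,
$$\sum|D_i|=O(Q\Theta/\omega)\tag{7.3}$$
over a period, for each network coordinate. So each weight changes by a factor $1+O(Q^3\gamma)$ within a period. Likewise, it changes by a factor $1+o(1)$ on the initial stretch $-Hg\le t<0$.

*Conditions (a) and (b).* For a coordinate outside the slow stages, we evaluate $\sum D_i$ over a period. The iterations with $d<H\lambda$ contribute $o(\Theta/(H\omega))$. So do the additive errors in (6.3) and (6.4) at the other iterations. The remaining terms are $(1+o(1))(\Delta/h)^p$ for the probes and the clock ballast, and $(1+o(1))(\Delta/d_l)^p$ for the brakes and the ballast of chain $l$.

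We insert (6.7). For $t\ge0$, the inactive chains contribute only $o(h^{-p})$ to its bracket. Since $\Delta=o(d)$, the sums may be replaced by integrals with $d\alpha=dt/V$.

For the clock ballast, the term $1/(fh^p)$ dominates except on a vanishing fraction of the period. Thus $f\omega\sum D_i=(\Phi+o(1))\Theta$, where
$$\Phi=(S_0f^2+1)/p.$$

For chain $l$, substitute $d_l=h_ly/H$ on both sides of its site. The integrand is dominated by a multiple of $(1+y^p)^{-1}$. Using $Q=H^p$, we obtain $f_lH\omega\sum D_i=(\Phi_l+o(1))\Theta$, where
$$\Phi_l=\frac{2h_l}{p\gamma}(S_0+f^{-2})\,f^{1/p}f_l^{\,2-1/p}\int_0^\infty\frac{dy}{1+y^p}.$$

Let $\bar w$ be the reference weight of a coordinate, with $\bar w=w_i$ for a ballast. Let $\bar\Phi$ be the corresponding $\Phi$ or $\Phi_l$. By (7.2), the change of $w_i$ over a period is
$$\Theta\big(1-(w_i/\bar w)\bar\Phi+o(1)\big).\tag{7.4}$$

Choose $K_1\ge2K_0$ so that $\Phi\le1/2$ for $f\le2/K_1$ and $\Phi\ge2$ for $f\ge K_1/2$. By (7.4), $f$ stays in $[1/K_1,K_1]$ at the ends of periods. Given this range, choose $K_2\ge K_1$ in the same way for $\Phi_l$ and $f_l$. Put $K=2K_2$. This proves (a), and the choice does not involve the data of Lemma 5.1.

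By (7.4), the ratio $\pi=w_i/\bar w$ changes over a period by $(\Theta/\bar w)(1-\pi+o(1))$. It starts at $1+o(1)$, and $\Theta/\bar w=o(1)$. So it stays within $\eta/2$ of $1$ at the ends of periods. This proves (b).

*Condition (c).* By (7.2) and (7.3), a slow weight below $4\omega/Q^2$ increases over a period. This gives the lower bound.

For the upper bound, fix a slow stage $j$, and cut $[0,VT]$ into pieces at the zeros of its skeleton input. When $t$ is at distance about $k\gamma$ from these zeros, $\rho/\rho_j=O(1/(k+1))$. The harmonic sum over a piece is $O(H)$. By (6.3) and Lemma 6.2, the negative defects in one piece have total size
$$O\Big(\frac{\gamma Q\cdot H\gamma+N\cdot H^2\lambda}{V\omega}\Big)=o\Big(\frac\gamma{V\omega}\Big).$$
The two terms correspond to $d\ge H\lambda$ and $d<H\lambda$.

A piece between two zeros contains the positions at distance between $\gamma/4$ and $\gamma/2$ from its left end. There (6.3) and (6.7) give $D\ge c\alpha/\omega$, for a total of at least $c\gamma/(V\omega)$. So the defects over such a piece have a nonnegative sum.

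A block of consecutive iterations consists of such complete pieces and at most two remainders. Hence $\sum D\ge-o(1)$ over every block. Since $1-D\le\exp(-D)$ and $\sum\alpha=O(T)$, unrolling (7.2) bounds the weight by $O(QT)=o(\sigma_*^2/m)$. #

**Theorem 7.3:** *Let $\nu\ge3$ be odd and let $\beta>0$. There are constants $C$ and $R_0$ such that the following holds for $R\ge R_0$ and $(\ln R)^C\le n\le(R/\beta)^2$. There are a monotone (LCP) of dimension $n$ and an admissible starting point with $x^{[0]}s^{[0]}\ge\mu_0e$, from which Algorithm 3.1 needs at least*
$$k_*=R^{\frac{3\nu+1}{2\nu}}/(\ln R)^C$$
*iterations to halve the gap. Moreover, $\sqrt R/(\ln R)^C\le\zeta(z^{[k]},\mu_k)\le\sqrt R$ for $1\le k\le k_*$.*

**Proof:** While $t\le VT$, the gap is at least $(1-o(1))n_0\bar v$. The initial gap is at most $((17/16)^2+o(1))n_0\bar v$. So the gap cannot be halved before $t$ crosses $[0,VT]$.

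By Lemmas 7.2 and 6.2, a step starting at $d\ge\lambda/2$ has length $o(d)$. So the interval of radius $\lambda/4$ about a site is covered only by steps starting at $d<\lambda/2$. For these steps $\rho\le2\ell$, and (6.9) gives
$$\Delta\le C\ell(N\ell)^{1/\nu}=R^{-\frac{\nu+1}{2\nu}}H^{O(1)}.$$
These intervals have total length $\asymp VT\lambda/\gamma=RH^{-O(1)}$. Dividing gives the number of iterations.

After the first iteration, the smallest weight lies between $\omega/Q^2$ and $K\omega$, and $\mu=1+o(1)$. Since $\omega=\sqrt N/R$, the bounds on $\zeta$ follow. #

## 8. Conclusion

Theorems 4.2 and 7.3 together give the final result.

**Theorem 8.1:** *Fix an odd order $\nu\ge3$, $\beta>0$ and $\tau\ge1/2$, and let $R=\beta n^\tau$. Over monotone problems of dimension $n$ and admissible starting points, the worst-case number of iterations that Algorithm 3.1 needs to halve the gap lies between*
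$$n^{\frac{(3\nu+1)\tau}{2\nu}}/(\ln n)^C\qquad\text{and}\qquad C\,n^{\frac{(3\nu+1)\tau}{2\nu}}\ln n$$
*for all large $n$, where $C=C(\nu,\beta,\tau)$.* #

**Remarks:**

i) For $\tau=1/2$ and $\nu=3,5,7,\dots$, the exponents are $5/6,\ 4/5,\ 11/14,\dots$, with limit $3/4$.

ii) Zhao's second algorithm adds the constraint $\zeta\le\zeta_*$ to the line search. With $\zeta_*=\sqrt R$, this constraint does not change the iterates counted above. So the bound $O(\zeta_*^{(\nu-1)/\nu}R^{(\nu+1)/\nu}\ln(n\mu_0/\epsilon))$ of Theorem 6.5 in [14] is attained at this $\zeta_*$, up to logarithmic factors. With constant $\zeta_*$, the same bound is smaller than (1.2) by the factor $R^{(\nu-1)/(2\nu)}$. For odd $\nu\ge3$, the safeguard is therefore needed to obtain that smaller bound.

iii) Concerning the question about $\zeta_u$, the value that governs the complexity is $\zeta\approx\sqrt R$. By Theorem 4.2, the iterations at which $\zeta$ differs from $\sqrt R$ by a factor of at least $L$ number at most $1/L$ times the upper bound. We do not determine the largest value that $\zeta$ can take at isolated iterations.

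iv) Theorem 7.3 allows $R=\exp(n^c)$ for a small $c>0$. The number of iterations is then exponential in $n^c$. This is in the direction of the simplex-like behaviour conjectured in [14] for very large radii.

v) The lower bound assumes exact arithmetic, and its matrix is monotone but not skew-symmetric. It does not match the factor $\ln(1/\epsilon)$. It also leaves even orders open, because for those the sign of the defect in (3.2) depends on the direction of motion.

## References

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP," *SIAM J. Optim.* 16 (2005) 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.* 2 (2018) 140–178.

[3] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

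[4] A. Griewank, J.U. Bernt, M. Radons and T. Streubel, "Solving piecewise linear equations in abs-normal form," arXiv:1701.00753.

[5] P. Hung and Y. Ye, "An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods," *SIAM J. Optim.* 6 (1996) 570–586.

[6] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, "Primal-dual algorithms for linear programming based on the logarithmic barrier method," *J. Optim. Theory Appl.* 83 (1994) 1–26.

[7] V. Klee and G.J. Minty, "How good is the simplex algorithm?" in: O. Shisha, ed., *Inequalities III* (Academic Press, 1972) 159–175.

[8] X. Liu and F.A. Potra, "Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path," *SIAM J. Optim.* 17 (2006) 871–890.

[9] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.* 29 (1962) 341–346.

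[10] R.D.C. Monteiro, I. Adler and M.G.C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension," *Mathematics of Operations Research* 15 (1990) 191–214.

[11] M. Mut and T. Terlaky, "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes," Optimization Online (2014).

[12] M. Telgarsky, "Benefits of depth in neural networks," *Proceedings of the Conference on Learning Theory* (2016) 1517–1539.

[13] M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233–252.

[14] G. Zhao, "High-order large-step interior point algorithms for linear complementarity problems," Department of Mathematics, National University of Singapore (October 1994).
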